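\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\ctwo}{c_{2}}
\newcommand{\cfrob}{c_{\mathrm F}}
\newcommand{\nuc}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\MaxSE}{MaxSE}
\DeclareMathOperator{\MeanSE}{MeanSE}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Costs of Arbitrary Windows for Private Continual Counting:\\
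A Littlewood-Type Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(W\) be the workload that reports, at every time, a weighted sum of the
stream at \(N\) fixed lags, over a horizon at least twice the largest lag.
Let \(a_1,\dots,a_N\) be the weights in order of increasing lag. We prove
that, wherever the lags are placed, both Laplace factorization costs of \(W\)
are at least a constant times \((\sum_k|a_k|^{2/3}/k)^{3/2}\). Consecutive
lags attain this order for all nonincreasing positive weights. The
prefix-matrix lower bound of Bhowmik and Hasan (arXiv:2607.28703) follows
from one choice of lags, and their \(p\)-nuclear lower bounds extend in the
same way for every \(0<p<1\). When all \(|a_k|\geq1\), \(N\geq50\) and
\(0<\eps\leq1\), we also show that every \(\eps\)-differentially private
mechanism for \(W\) has mean squared error \(\Omega(\eps^{-2}\log^3N)\) on
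streams of counts bounded by \(\eps^{-1}\log N\). Under \((\eps,\delta)\)-DP
with \(\delta\leq\eps/\log^2N\), the bound is
\(\Omega(\eps^{-2}\log^2N\min\{\log N,\log(\eps/\delta)\})\). The ordinary
sliding window attains both orders. Littlewood's \(L^1\) inequality for
exponential sums accounts only for \(\log^2N\). The additional factor comes
from a distributional strengthening of that inequality, which we derive from
a determinant estimate. For general mechanisms on binary streams, our bound
covers only windows built from equal blocks of lags.
\end{abstract}

\section{Introduction}

A continual counter~\cite{dnpr,css} need not add up the entire past. It may
report the last week, the working hours of the last week, or a signed
comparison between several periods. A \emph{window with \(N\) taps} consists
of integer lags \(0\leq s_1<\dots<s_N\) and nonzero real weights
\(a_1,\dots,a_N\). Its workload at horizon \(n\) is the matrix \(W\) given by
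\begin{equation}
  (Wx)_i=\sum_{k=1}^N a_kx_{i-s_k},\qquad 0\leq i<n,
  \label{eq:window}
\end{equation}
where \(x_j=0\) for \(j<0\). We assume throughout that
\begin{equation}
  n\geq\max\{2,\,2s_N\}.
  \label{eq:horizon}
\end{equation}
The \emph{sliding window} \(V_N\) has \(s_k=k-1\) and \(a_k=1\). The mean and
maximum squared errors of the best Laplace matrix mechanism~\cite{li} are
\(2\eps^{-2}\) times the squares of the two costs of Arkhipov and
Kalinin~\cite{ak},
\begin{equation}
  \cfrob(W)=\inf_{W=LR}\frac{\norm L_{\mathrm F}}{\sqrt n}\norm R_{1\to1},
  \qquad
  \ctwo(W)=\inf_{W=LR}\norm L_{2\to\infty}\norm R_{1\to1}.
  \label{eq:costs}
\end{equation}
The factors are real and have any finite inner dimension.

For the prefix matrix \(T_n\), Bhowmik and Hasan~\cite{bh} show that both
costs have order \((\log n)^{3/2}\). Harrison and Leeman~\cite{hl} then obtain
the corresponding squared error \(\log^3n\) for all pure-DP mechanisms. Both
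proofs use intervals. The first subtracts nested suffixes to produce disjoint
indicators, and the second locates a step by descending a tree. Neither
structure is available for scattered lags with arbitrary signs. This leaves
the possibility that a well-chosen window aggregates \(N\) entries more
cheaply than an interval does. We show that no such window exists, up to an
absolute constant, in the models specified below.

\subsection{Results}

In the first theorem a weight is discounted by its rank \(k\), and the lags
do not appear.

\begin{theorem}[Factorization costs of arbitrary windows]
\label{thm:cost}
There are absolute constants \(c,C>0\) such that every window satisfying
\eqref{eq:horizon} obeys
\begin{equation}
  \ctwo(W)\geq\cfrob(W)\geq
  c\Bigl(\sum_{k=1}^N\frac{|a_k|^{2/3}}k\Bigr)^{3/2}.
  \label{eq:cost}
\end{equation}
If \(s_k=k-1\) and \(a_1\geq\dots\geq a_N>0\), then
\(\ctwo(W)\leq C(\sum_ka_k^{2/3}/k)^{3/2}\).
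\end{theorem}

For weights of modulus at least one, the resulting squared error
\(\eps^{-2}\log^3N\) cannot be avoided by leaving the class of matrix
mechanisms. We use the convention \(\log(\eps/0)=\infty\).

\begin{theorem}[All mechanisms]
\label{thm:all}
Let \(N\geq50\), \(0<\eps\leq1\), \(0\leq\delta\leq\eps/\log^2N\), and
\(H=\lfloor\eps^{-1}\log N\rfloor\). Let \(W\) satisfy \eqref{eq:horizon} and
have \(N\) taps, all with \(|a_k|\geq1\). Every \((\eps,\delta)\)-DP mechanism
\(\M\) for \(W\) on \(\{0,\dots,H\}^n\), even one that sees the whole stream
in advance, satisfies
\begin{equation}
  \MaxSE(\M)\geq\MeanSE(\M)\geq
  \frac{c}{\eps^2}\log^2N\cdot
  \min\Bigl\{\log N,\ \log\frac\eps\delta\Bigr\},
  \label{eq:all}
\end{equation}
where \(c>0\) is absolute. For \(W=V_N\), an online mechanism attains this
order in both criteria.
\end{theorem}

Theorem~\ref{thm:cost} comes from the \(p\)-nuclear power \(\nuc_p\) used
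in~\cite{bh} and recalled in \eqref{eq:nuc}. The extension holds at every
exponent below one.

\begin{theorem}[Fixed-\(p\) bounds]
\label{thm:nuclear}
For every \(0<p<1\) there is \(\kappa_p>0\) such that every window satisfying
\eqref{eq:horizon} obeys
\begin{equation}
  \nuc_p(W)\geq \kappa_p\,n\sum_{k=1}^Nk^{3p/2-2}|a_k|^p.
  \label{eq:nuclear}
\end{equation}
For \(s_k=k-1\) and \(a_1\geq\dots\geq a_N>0\), the reverse inequality holds
with another constant.
\end{theorem}

For unit weights the sum has order \(1\), \(\log(N+1)\) or \(N^{3p/2-1}\),
according as \(p\) is below, at or above \(2/3\). Since
\(V_{\lfloor n/2\rfloor}\) is the difference of \(T_n\) and a row shift of
\(T_n\), this contains the three lower bounds in the phase diagram
of~\cite{bh}.

All three theorems rest on a fact about exponential sums. For a function
\(F\) on \([0,1]\), let \(F^*\) be the nonincreasing rearrangement of \(|F|\).

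\begin{theorem}[Distributional Littlewood inequality]
\label{thm:littlewood}
Let \(F(\theta)=\sum_{k=1}^Na_ke^{2\pi\mathrm is_k\theta}\), with integers
\(s_1<\dots<s_N\) and nonzero complex \(a_k\).
\begin{enumerate}
\item[(i)] For \(0<q\leq2\), with \(C_q\) depending only on \(q\),
\[
  \sum_{k=1}^N\frac{|a_k|^q}k
  \leq C_q\int_0^1\bigl(tF^*(t)\bigr)^q\,\frac{dt}t.
\]
\item[(ii)] If all \(|a_k|\geq1\), then \(\{t\in(0,1):F^*(t)\geq c/t\}\) has
\(dt/t\)-measure at least \(\frac19\log N\), where \(c>0\) is absolute.
\end{enumerate}
\end{theorem}

\subsection{The baseline supplied by Littlewood's inequality}

Littlewood conjectured that \(\norm F_{L^1}\gtrsim\log N\) for unit weights.
Konyagin~\cite{konyagin} and McGehee, Pigno and Smith~\cite{mps} proved this,
and the inequality of the latter authors is the case \(q=1\) of
Theorem~\ref{thm:littlewood}(i). The cost \(\cfrob(W)\) is at least \(1/n\)
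times the trace norm of \(W\). By \eqref{eq:overlap} below, that quantity is
at least \(\norm F_{L^1}/4\). Thus \(\cfrob(W)\gtrsim\log N\), which
corresponds to squared error \(\log^2N\), follows from classical results.

This argument can give no higher order, because the sliding window has
\(\norm F_{L^1}\asymp\log N\). Pure privacy also responds to the number of
scales that carry the \(L^1\) mass. We need Theorem~\ref{thm:littlewood}(i) at
\(q=2/3\) for the costs, and part~(ii) for general mechanisms.

\subsection{Proof architecture}

We first replace \(W\) by a large circulant \(A\). Gram--Schmidt in time order
bounds \(\det(I+\lambda A^*A)\) from below, since a small combination of later
columns cannot cancel the first \(k\) taps of a given column. Each dyadic
\(k\) then forces large singular values at some scale, and the bound grows
with the distance of that scale from the expected one
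(Appendix~\ref{app:spectrum}).

Fourier projections have constant diagonal. This lets us turn singular values
into aggregate column widths and apply the width inequality of~\cite{bh}
(Appendix~\ref{app:costs}).

For a general mechanism we add Poisson noise to the posterior distribution of
the input. Privacy bounds the divergence between the smoothed posterior and
its coordinate shifts. Every Fourier band that is estimated too accurately
uses up a definite part of this divergence as the noise rate grows
(Appendices~\ref{app:poisson} and~\ref{app:all}). Weighted dyadic intervals
give the upper bounds (Appendix~\ref{app:upper}).

\subsection{Why this class of workloads}

Windows are exactly the causal, time-invariant linear statistics with finite
memory. For a sparse window the horizon may be arbitrarily larger than \(N\).
An estimate that loses a power of \(\log n\) may then give no information.
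All constants here are independent of the horizon and of the lags.

\subsection{Claim boundary}

The lower bounds hold for every window satisfying \eqref{eq:horizon}, but are
claimed to be tight only for the stated consecutive windows. The costs in
Theorem~\ref{thm:cost} do not depend on the stream domain.
Theorem~\ref{thm:all} applies to any domain containing \(\{0,\dots,H\}^n\),
including the real streams of~\cite{bh}. For binary streams and general
mechanisms we prove only Corollary~\ref{cor:binary}. Constants are not
optimized.

\section{Related work and positioning}

\paragraph{Lower bounds for prefix sums.}
Arkhipov and Kalinin~\cite{ak} obtain the order \((\log n)^{3/2}\) for factors
with entries in \(\{0,1\}\), and Bhowmik and Hasan~\cite{bh} remove that
restriction. Lin, Mirrokni and Woodruff~\cite{lmw} and Bul\'anek et
al.~\cite{bkmns} concurrently bound \(\ctwo(T_n)\) up to powers of
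\(\log\log n\). Beyond matrix mechanisms, Bairaktari, Dahl and
Larsen~\cite{bdl} determine the order of the expected maximum error under pure
DP. Harrison and Leeman~\cite{hl} determine the orders of that error and of
both squared errors for \(\eps\leq1\) and \(\delta\leq1/4\), on binary streams.
Their theorem is the closest predecessor of Theorem~\ref{thm:all}. It covers
more privacy parameters and a smaller alphabet for the prefix workload, while
ours covers every placement of lags and signs.

\paragraph{Windows and private convolution.}
Bolot et al.~\cite{bolot} use dyadic mechanisms for sliding and decaying sums.
Henzinger, Upadhyay and Upadhyay~\cite{huu} and Henzinger and
Upadhyay~\cite{hu} construct Gaussian factorizations for weighted sums. Fawaz,
Muthukrishnan and Nikolov~\cite{fmn} relate the approximate-DP error of a
convolution to the \(\ell_1\) norm of its Fourier transform, up to logarithmic
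factors. That relation is what makes Littlewood's problem relevant to privacy.

\paragraph{Littlewood's problem.}
Bloom and Green~\cite{bg} improve the constant in the \(L^1\) inequality and
study sets with \(\norm F_{L^1}\leq K\log N\). A recent preprint of
Alsalem~\cite{alsalem} announces proofs of the strong and inverse Littlewood
conjectures. The strong conjecture concerns the minimum of the \(L^1\) norm,
so it affects only the constant in the baseline. The inverse conjecture, as
formulated in~\cite{bg}, concerns fixed \(K\). The windows that the baseline
leaves unresolved have \(K\) as large as \(\sqrt{\log N}\). Our proof uses no
structure theorem for the lag set.

\section{Preliminaries}

Logarithms are natural unless a base is shown.

\subsection{Norms, privacy and errors}

The norm \(\norm L_{2\to\infty}\) is the largest Euclidean length of a row,
and \(\norm R_{1\to1}\) is the largest \(\ell_1\) length of a column. In
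particular \(\cfrob\leq\ctwo\).

A mechanism \(\M\) on \(\mathcal X\subseteq\R^n\) is \((\eps,\delta)\)-DP if
\(\Pr[\M(x)\in E]\leq e^\eps\Pr[\M(x')\in E]+\delta\) for all measurable \(E\)
and all \(x,x'\in\mathcal X\) with \(\norm{x-x'}_1\leq1\). On
\(\{0,\dots,H\}^n\), iteration gives the group privacy bound
\begin{equation}
  \Pr[\M(x)\in E]\leq e^{g\eps}\Pr[\M(x')\in E]+\frac\delta\eps e^{g\eps}
  \qquad\text{when }\norm{x-x'}_1\leq g.
  \label{eq:group}
\end{equation}
The two error criteria are
\[
  \MeanSE(\M)=\sup_{x\in\mathcal X}\frac1n\E\norm{\M(x)-Wx}_2^2,
  \qquad
  \MaxSE(\M)=\sup_{x\in\mathcal X}\max_i\E\bigl[(\M(x)-Wx)_i^2\bigr].
\]

\subsection{\texorpdfstring{\(p\)}{p}-nuclear power and column widths}

For a real matrix \(M\) and \(0<p<1\), put
\begin{equation}
  \nuc_p(M)=\inf_{M=\sum_\nu y_\nu z_\nu^{\mathsf T}}
  \sum_\nu\bigl(\norm{y_\nu}_2\norm{z_\nu}_1\bigr)^p,
  \qquad
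  D_k(M)=\inf_{\dim E\leq k}\sum_j\dist(Me_j,E).
  \label{eq:nuc}
\end{equation}
The representations are finite, \(E\) is a real linear subspace, and distance
is Euclidean. We use two results from~\cite{bh}.

\begin{proposition}[{\cite[Appendices B and C]{bh}}]
\label{prop:bh}
For every real matrix \(M\) and \(0<p<1\),
\begin{equation}
  \nuc_p(M)\geq\frac{1-2^{p-1}}3\sum_{k\geq1}k^{-p}D_k(M)^p.
  \label{eq:bh-width}
\end{equation}
If \(M\) is \(n\times n\), then
\begin{equation}
  \nuc_{2/3}(M)\leq n\,\cfrob(M)^{2/3}.
  \label{eq:bh-holder}
\end{equation}
\end{proposition}

The second inequality is written there for \(T_n\), and the argument is
general. For \(M=LR\), pair the columns of \(L\) with the rows of \(R\).
H\"older's inequality bounds the cost of this representation by
\(\norm L_{\mathrm F}^{2/3}(n\norm R_{1\to1})^{2/3}\).

\subsection{The cyclic model}

Let \(m=2^h\geq n\). Define the \(m\times m\) circulant \(A\) by
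\eqref{eq:window} with indices taken modulo \(m\). It is diagonal in the
Fourier basis. Its singular values \(\sigma_1\geq\dots\geq\sigma_m\) are the
numbers \(|F(r/m)|\), \(0\leq r<m\), and we order the Fourier modes
accordingly. The \emph{dyadic profile} of \(A\) is
\begin{equation}
  u_j=2^{-j}\sigma_{2^{h-j}},\qquad0\leq j\leq h.
  \label{eq:profile}
\end{equation}
It satisfies
\begin{equation}
  u_{j+1}\geq u_j/2,\qquad u_j\leq2^{-j}\norm a_1.
  \label{eq:profile-basic}
\end{equation}

\begin{lemma}[Transfer to a circulant]
\label{lem:cyclic}
Assume \eqref{eq:horizon}. For every power of two \(m\geq n\), we have
\(\nuc_p(A)/m\leq4\nuc_p(W)/n\). Moreover, an \((\eps,\delta)\)-DP mechanism
\(\M\) for \(W\) on \(\{0,\dots,H\}^n\) yields an \((\eps,\delta)\)-DP
mechanism \(\M'\) on \(\{0,\dots,H\}^m\) with
\[
  \E\norm{\M'(x)-Ax}_2^2\leq16m\MeanSE(\M)\qquad\text{for all }x.
\]
\end{lemma}

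\begin{proof}
Let \(d\) be the power of two in \((n/4,n/2]\). For \(0\leq\nu<m/d\), let
\(K_\nu x=(x_{\nu d},\dots,x_{\nu d+d-1},0,\dots,0)\in\R^n\). Let \(Q_\nu\)
place a vector of length \(n\) at positions \(\nu d,\dots,\nu d+n-1\) modulo
\(m\). Since \(d+s_N\leq n\), the vector \(WK_\nu x\) contains the whole
convolution of block \(\nu\) with the window. Hence
\begin{equation}
  A=\sum_\nu Q_\nu WK_\nu,
  \label{eq:overlap}
\end{equation}
with at most \(4m/n\) terms. The map \(Q_\nu\) preserves Euclidean norms, and
\(K_\nu^{\mathsf T}\) does not increase \(\ell_1\) norms. This proves the first
claim.

Put \(\M'(x)=\sum_\nu Q_\nu\M(K_\nu x)\), with independent runs. A unit change
of \(x\) affects one run, so privacy is preserved. Each output position
receives at most four terms. By Cauchy--Schwarz, the expected total squared
error is at most \(4\cdot(4m/n)\cdot n\MeanSE(\M)\).
\end{proof}

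\section{Interpretation and limitations}

\subsection{What persists from the prefix matrix}

For a sliding window, \(u_j\) has constant order at about \(\log_2N\)
consecutive scales. Other windows behave differently. With Rudin--Shapiro
signs and \(N\) a power of two, \(|F|\leq\sqrt{2N}\), so \(u_j\) is bounded
below by a fixed constant at no more than \(\frac12\log_2N+O(1)\) scales. Thus
there is no lower bound at each prescribed scale, and the coefficient
\(\frac19\) in Theorem~\ref{thm:littlewood}(ii) cannot be raised above
\(\frac12\). What persists is the order of the number of large scales. Each of
them contributes at least a constant times \(n\) to \(\nuc_{2/3}(W)\).

\subsection{Horizon, alphabet and privacy scope}

Some assumption like \eqref{eq:horizon} is necessary. For unit weights at lags
\(n-N,\dots,n-1\), the factorization \(W=W\cdot I\) gives
\(\cfrob(W)\leq N/\sqrt n\).

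The proof of Theorem~\ref{thm:all} changes one count by many units. For an
interval, such a change can be simulated by changing many neighboring bits.
For a general window, neighboring bits may have unrelated effects, which is
why Corollary~\ref{cor:binary} assumes blocks. The restriction on \(\delta\)
comes from our use of relative entropy, which is sensitive to rare failures of
privacy.

\subsection{Attribution}

The width inequality \eqref{eq:bh-width}, the exponent \(2/3\) and the
transfer \eqref{eq:bh-holder} are taken from~\cite{bh}, which traces the first
to Pietsch~\cite{pietsch} and Hinrichs and Pietsch~\cite{hp}. Testing an
initial segment of the frequencies against a one-sided perturbation is the
central idea of~\cite{mps}. Writing a determinant as a product of prediction
errors is classical in Szeg\H o's theory~\cite{gs}. Lemma~\ref{lem:det}
combines these two ideas.

Differentiation of information quantities under Poisson noise appears
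in~\cite{gsv}, and related entropy computations for jump processes appear
in~\cite{cdp}. The covariance bound in Lemma~\ref{lem:poisson} is the
Hammersley--Chapman--Robbins inequality~\cite{cr}. The group size in
Appendix~\ref{app:all} has the same form as in~\cite{hl}. The upper bounds
adapt standard tree mechanisms~\cite{dnpr,css,bolot} and are included to show
sharpness. The contribution of this paper is the spectral estimate below the
\(L^1\) endpoint, together with the lower bounds for arbitrary windows that it
yields.

\section{Conclusion}

The exponent \(3/2\) found for the prefix matrix is forced by any \(N\) taps
of modulus at least one, once the horizon is twice the largest lag. On
count-valued streams, and in the parameter range of Theorem~\ref{thm:all}, no
choice of lags, signs or mechanism improves on the sliding window by more than
a constant factor. Whether the same holds for every window on binary streams
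remains open.

\appendix

\section{The spectrum of an arbitrary window}
\label{app:spectrum}

In this appendix the weights may be complex, and \(m=2^h\) is any power of two
with \(m\geq\max\{2,2s_N\}\). For \(k\geq1\) and \(i\geq0\), put
\[
  B_k=\sum_{l\leq\min\{k,N\}}|a_l|^2,
  \qquad
  \beta_i=\bigl(2^{-i}B_{2^i}\bigr)^{1/2}.
\]

\begin{lemma}[Initial taps force a large determinant]
\label{lem:det}
For every integer \(k\geq1\),
\begin{equation}
  \det\Bigl(I+\frac{A^*A}{kB_k}\Bigr)\geq\Bigl(1+\frac1{2k}\Bigr)^{m/2}.
  \label{eq:det}
\end{equation}
\end{lemma}

\begin{proof}
Let \(Q=I+A^*A/(kB_k)\). Apply Gram--Schmidt for the inner product defined by
\(Q\), first to \(e_{m/2-1},\dots,e_0\) in that order and then to the remaining
basis vectors. The determinant is the product of the resulting squared
lengths, and each is at least one because \(Q\succeq I\). It therefore
suffices to prove \(w^*Qw\geq1+1/(2k)\) whenever
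\[
  w=e_j+v,\qquad0\leq j<m/2,\qquad\supp v\subseteq\{j+1,\dots,m/2-1\}.
\]

Fix \(i\leq\min\{k,N\}\). For \(l>i\), the index \(j+s_i-s_l\) lies in
\([-m/2,j)\), and \(w\) vanishes on all these residues modulo \(m\). Hence
\[
  (Aw)_{j+s_i}=a_i+\sum_{l<i}a_lv_{j+s_i-s_l}.
\]
The indices in the sum are distinct, so its modulus is at most
\(\sqrt{B_k}\norm v_2\). The rows \(j+s_i\) are also distinct. Writing
\(r=\sqrt k\norm v_2\), the triangle inequality on these rows gives
\(\norm{Aw}_2\geq\sqrt{B_k}\,(1-r)_+\). Therefore
\[
  w^*Qw=1+\norm v_2^2+\frac{\norm{Aw}_2^2}{kB_k}
  \geq1+\frac{r^2+(1-r)_+^2}k\geq1+\frac1{2k}.\qedhere
\]
\end{proof}

\begin{lemma}[Every dyadic initial segment has a witness]
\label{lem:witness}
Let \(\alpha<1/2\) and \(\tau=(1-2\alpha)/4\). There is \(\eta_\alpha>0\),
depending only on \(\alpha\), such that for every integer \(i\geq0\) some
\(j\in\{0,\dots,h\}\) satisfies
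\begin{equation}
  2^{\alpha j}u_j\geq\eta_\alpha\,2^{\tau|i-j|}\,2^{\alpha i}\beta_i.
  \label{eq:witness}
\end{equation}
\end{lemma}

\begin{proof}
Take \(k=2^i\) in \eqref{eq:det}, so that \(kB_k=4^i\beta_i^2\). At most
\(m2^{-j}\) singular values have index in \([2^{h-j},2^{h-j+1})\), and each of
them is at most \(2^ju_j\). Taking logarithms and using
\(\log(1+1/(2k))\geq1/(3k)\), we obtain
\[
  \sum_{j=0}^h2^{i-j}
  \log\Bigl(1+4^{j-i}\frac{u_j^2}{\beta_i^2}\Bigr)\geq\frac16.
\]
Suppose that \eqref{eq:witness} fails for every \(j\) with a constant
\(\eta\in(0,1]\). Substituting \(d=j-i\) gives
\begin{equation}
  \sum_{d\in\Z}2^{-d}
  \log\bigl(1+\eta^2\,2^{2(1-\alpha)d+2\tau|d|}\bigr)\geq\frac16.
  \label{eq:series}
\end{equation}
For \(d\leq0\) the summand is at most
\(2^{(1-2\alpha-2\tau)d}=2^{-2\tau|d|}\). For \(d>0\) it is
\(O_\alpha(d2^{-d})\). By dominated convergence the series tends to zero as
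\(\eta\to0\). It depends only on \(\eta\) and \(\alpha\), so
\eqref{eq:series} is false for a sufficiently small \(\eta=\eta_\alpha\).
\end{proof}

\begin{proposition}[Weighted profile bound]
\label{prop:hardy}
For \(\alpha<1/2\) and \(0<q\leq2\),
\[
  \sum_{k=1}^Nk^{\alpha q-1}|a_k|^q
  \leq C_{\alpha,q}\sum_{j=0}^h(2^{\alpha j}u_j)^q.
\]
\end{proposition}

\begin{proof}
The power mean inequality gives
\(\sum_{k\leq\min\{2^i,N\}}|a_k|^q\leq2^i\beta_i^q\). Grouping the indices into
blocks \(2^{i-1}<k\leq2^i\) thus bounds the left side by a constant times
\(\sum_{i\geq0}(2^{\alpha i}\beta_i)^q\). By Lemma~\ref{lem:witness},
\[
  (2^{\alpha i}\beta_i)^q
  \leq\eta_\alpha^{-q}\sum_{j=0}^h2^{-\tau q|i-j|}(2^{\alpha j}u_j)^q.
\]
Summing the geometric series in \(i\) proves the claim.
\end{proof}

\begin{proposition}[Many large scales]
\label{prop:scales}
Let \(\eta_0\) be the constant of Lemma~\ref{lem:witness} at \(\alpha=0\).
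Suppose that all \(|a_k|\geq1\) and that \(m>\norm a_1/\eta_0\). Then
\(\mathcal G=\{j:u_j\geq\eta_0\}\) is contained in \(\{0,\dots,h-1\}\), and
\[
  |\mathcal G|\geq\tfrac19\log_2N.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:profile-basic}, \(h\notin\mathcal G\). Split \(\mathcal G\) into
maximal runs of consecutive integers. For \(0\leq i\leq\log_2N\) we have
\(\beta_i\geq1\), so some \(j\) satisfies \(u_j\geq\eta_02^{|i-j|/4}\). The
profile loses at most a factor of two at each step to the right. Since
\(h\notin\mathcal G\), all of \(j,\dots,j+\lfloor|i-j|/4\rfloor\) lie in
\(\mathcal G\).

The run containing \(j\) therefore has length \(\ell>|i-j|/4\), and \(i\) is
within distance \(4\ell\) of it. A run of length \(\ell\) can serve at most
\(9\ell\) values of \(i\). There are more than \(\log_2N\) such values in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:littlewood}]
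Translate the frequencies so that \(s_1=0\), and put
\(\sigma(t)=\sigma_{\lceil tm\rceil}\). This is the nonincreasing rearrangement
of the step function \(|F(\lfloor m\theta\rfloor/m)|\). Rearrangement is a
contraction in \(L^\infty\), so \(\norm{\sigma-F^*}_\infty\to0\) as
\(m\to\infty\).

The interval \((2^{-j-1},2^{-j}]\) has \(dt/t\)-measure \(\log2\), and on it
\(t\sigma(t)\geq u_j/2\). Proposition~\ref{prop:hardy} with \(\alpha=0\) now
gives (i) in the limit. For large \(m\) and \(j\in\mathcal G\), we have
\(tF^*(t)\geq\eta_0/4\) almost everywhere on the same interval.
Proposition~\ref{prop:scales} gives (ii).
\end{proof}

\section{From the spectrum to the factorization costs}
\label{app:costs}

From here on the weights are real.

\begin{lemma}[Widths of a circulant]
\label{lem:width}
For \(1\leq k<r\leq m\),
\[
  D_k(A)\geq(r-k)\sqrt{m/r}\;\sigma_r.
\]
\end{lemma}

\begin{proof}
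We may assume \(\sigma_r>0\). Let \(P\) project onto the first \(r\) Fourier
modes. Let \(Z\) be the complex circulant that inverts \(A\) on these modes and
vanishes on the others, so that \(AZ=P\). All rows of \(Z\) have length
\(\norm Z_{\mathrm F}/\sqrt m\leq\sqrt{r/m}/\sigma_r\).

Let \(\dim E\leq k\), and let \(\Pi\) be the orthogonal projection onto
\(E^\perp\). Applying Cauchy--Schwarz to each diagonal entry gives
\[
  r-k\leq\tr(\Pi P)=\tr(Z\Pi A)
  \leq\frac{\sqrt{r/m}}{\sigma_r}\sum_j\norm{\Pi Ae_j}_2.
\]
Since \(\norm{\Pi Ae_j}_2=\dist(Ae_j,E)\), the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:nuclear}
and~\ref{thm:cost}]
Put \(\alpha=3/2-1/p\). The condition \(p<1\) is exactly \(\alpha<1/2\). For
\(0\leq j<h\), take \(r=2^{h-j}\). There are at least \(r/4\) integers \(k\) in
\((r/4,r/2]\). For each of them, Lemma~\ref{lem:width} gives
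\[
  D_k(A)/k\geq\sqrt{m/r}\,\sigma_r=2^{3j/2}u_j.
\]
These ranges of \(k\) are disjoint, so
\[
  \sum_{k\geq1}k^{-p}D_k(A)^p
  \geq\frac m4\sum_{j=0}^{h-1}2^{-j}(2^{3j/2}u_j)^p
  =\frac m4\sum_{j=0}^{h-1}(2^{\alpha j}u_j)^p.
\]
The omitted term \(j=h\) is at most \((m^{\alpha-1}\norm a_1)^p\).
Lemma~\ref{lem:cyclic}, \eqref{eq:bh-width} and Proposition~\ref{prop:hardy}
therefore yield
\[
  \frac{\nuc_p(W)}n\geq\frac{1-2^{p-1}}{48}
  \Bigl(C_{\alpha,p}^{-1}\sum_{k=1}^Nk^{3p/2-2}|a_k|^p
  -(m^{\alpha-1}\norm a_1)^p\Bigr).
\]
Letting \(m\to\infty\) proves \eqref{eq:nuclear}. At \(p=2/3\), inequality
\eqref{eq:bh-holder} then gives \eqref{eq:cost}.
\end{proof}

\section{Poisson smoothing of a posterior}
\label{app:poisson}

Let \(X\) have a finitely supported law \(\mu\) on \(\Z_{\geq0}^m\). For
\(\rho>0\), let \(Z_\rho\) have independent Poisson coordinates of mean
\(\rho\), independent of everything else. Let \(f=f_\rho\) be the mass function
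of \(X+Z_\rho\), and write \(f^i(z)=f(z-e_i)\) and
\(f^{ij}(z)=f(z-e_i-e_j)\). The support of \(f\) is
\(\supp\mu+\Z_{\geq0}^m\). It does not depend on \(\rho\), and it contains the
supports of these shifts. The ratio of consecutive Poisson probabilities shows
that, on this support,
\begin{equation}
  f^i(z)\leq\frac{z_i}\rho f(z).
  \label{eq:ratio}
\end{equation}
Define the average relative entropy
\[
  J_\mu(\rho)=\frac1m\sum_iJ_i(\rho),
  \qquad
  J_i(\rho)=\sum_zf^i(z)\log\frac{f^i(z)}{f(z)}\geq0.
\]

\subsection{A concentrated band dissipates divergence}

\begin{lemma}
\label{lem:poisson}
Let \(P\) be an orthogonal projection on \(\mathbb C^m\) whose diagonal entries
all equal \(\lambda>0\). Put \(v=\tr(P\Cov X)/(\lambda m)\). Then \(J_\mu\) is
continuously differentiable and nonincreasing. For \(\rho>0\) and
\(0\leq\theta\leq1/2\),
\begin{equation}
  -J_\mu'(\rho)\geq\frac\theta{v+\rho}-\frac{\theta^2}\lambda.
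  \label{eq:dissipation}
\end{equation}
\end{lemma}

\begin{proof}
We have \(\partial_\rho f=\sum_j(f^j-f)\). For \(\rho\) in a compact subset of
\((0,\infty)\), the Poisson formula gives \(f(z)=O(e^{-\norm z_1})\) and
\(|\log f(z)|=O(1+\norm z_1^2)\) on the support, with constants depending on
\(\mu\) and that subset. Together with \eqref{eq:ratio}, this makes all series
below converge absolutely and locally uniformly in \(\rho\). Termwise
differentiation is therefore valid.

Under the law \(f\), the variables \(S_i=f^i/f-1\) have mean zero and
covariance
\[
  G_{ij}=\sum_z\frac{f^if^j}f-1>-1.
\]
Differentiation gives
\[
  J_i'=\sum_j\Bigl(\sum_zf^{ij}\log\frac{f^i}f-J_i-G_{ij}\Bigr).
\]
Translation by \(e_j\) shows that \(J_i=\sum_zf^{ij}\log(f^{ij}/f^j)\).
Substitute this and apply Jensen's inequality under the law \(f^{ij}\):
\begin{equation}
  J_i'=\sum_j\Bigl(\sum_zf^{ij}\log\frac{f^if^j}{ff^{ij}}-G_{ij}\Bigr)
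  \leq-\sum_j\psi(G_{ij}),
  \qquad\psi(x)=x-\log(1+x).
  \label{eq:psi}
\end{equation}
Since \(\psi\geq0\), the function \(J_\mu\) is nonincreasing.

The covariance of \(S_i\) with the coordinate \(z_j\) is \(\mathbf1\{i=j\}\),
and \(z\) has covariance \(\Cov X+\rho I\). A Schur complement in the joint
covariance matrix of \((S,z)\) gives \(G\succeq(\Cov X+\rho I)^{-1}\). For a
unit vector \(\phi\) it follows that
\(\phi^*G\phi\geq1/(\phi^*(\Cov X)\phi+\rho)\). Summing over an orthonormal
basis of the range of \(P\), and using convexity of the reciprocal, we get
\begin{equation}
  \tr(PG)\geq\frac{\lambda m}{v+\rho}.
  \label{eq:cr}
\end{equation}

For \(x>-1\) and \(|y|\leq1/2\), the inequality
\(\log((1+x)(1-y))\leq x-y-xy\) implies
\[
  \psi(x)\geq xy+y+\log(1-y)\geq xy-y^2.
\]
Apply this with \(x=G_{ij}\) and \(y=\theta\operatorname{Re}P_{ij}/\lambda\),
which is allowed because \(|P_{ij}|\leq\lambda\). The matrix \(G\) is real
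symmetric and \(\sum_{i,j}|P_{ij}|^2=\lambda m\), so
\[
  \sum_{i,j}\psi(G_{ij})\geq\frac\theta\lambda\tr(PG)-\frac{\theta^2m}\lambda.
\]
Combining this with \eqref{eq:psi} and \eqref{eq:cr} proves
\eqref{eq:dissipation}.
\end{proof}

\subsection{Privacy limits the available divergence}

\begin{lemma}
\label{lem:budget}
Let \(\M'\) be \((\eps,\delta)\)-DP on \(\{0,\dots,H\}^m\), and let \(g,b\) be
positive integers with \(g(b-1)\leq H\). Let \(X\) be uniform on
\(\{0,\dots,b-1\}^m\), let \(Y=\M'(gX)\), and let \(\mu_Y\) be the conditional
law of \(X\) given \(Y\). For every \(\rho>0\),
\[
  \E J_{\mu_Y}(\rho)\leq g\eps+2+2\zeta\log\Bigl(1+\frac b\rho\Bigr),
  \qquad
  \zeta=\frac1b+\frac\delta\eps e^{g\eps}.
\]
\end{lemma}

\begin{proof}
Fix \(i\). Let \(\mathbb P\) and \(\mathbb P^i\) be the laws of
\((X+Z_\rho,Y)\) and \((X+Z_\rho+e_i,Y)\). The event \(X_i=b-1\) has
probability \(1/b\). For every other value \(x\) of \(X\), the point \(x+e_i\)
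has the same prior mass as \(x\), and \eqref{eq:group} compares \(\M'(gx)\) with
\(\M'(g(x+e_i))\). Summing over \(x\) and averaging over \(Z_\rho\) gives
\begin{equation}
  \mathbb P^i(E)\leq e^{g\eps}\mathbb P(E)+\zeta
  \qquad\text{for every event }E.
  \label{eq:joint}
\end{equation}

The two laws have the same \(Y\)-marginal. Their likelihood ratio
\(\xi=d\mathbb P^i/d\mathbb P\) is therefore \(f^i/f\), computed for
\(\mu_Y\). Consequently \(\E J_i(\rho)=\E_{\mathbb P^i}\log\xi\), and
\eqref{eq:ratio} gives \(\E_{\mathbb P^i}\xi\leq1+b/\rho\).

Let \(E=\{\xi>2e^{g\eps}\}\) and \(\omega=\mathbb P^i(E)\). By
\eqref{eq:joint}, \(\omega\leq\omega/2+\zeta\), so \(\omega\leq2\zeta\).
Jensen's inequality on \(E\) yields
\[
  \E_{\mathbb P^i}\log\xi
  \leq g\eps+\log2+\omega\log\frac{1+b/\rho}\omega,
\]
where the last term is zero if \(\omega=0\). Use
\(\omega\log(1/\omega)\leq1/e\) and average over \(i\).
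\end{proof}

\section{The lower bound for all mechanisms}
\label{app:all}

\begin{proof}[Proof of \eqref{eq:all}]
Write \(\Lambda=\log N\) and \(U=\min\{\Lambda,\log(\eps/\delta)\}\). The
hypotheses give
\begin{equation}
  2\log\Lambda\leq U\leq\Lambda,\qquad\delta/\eps\leq e^{-U}.
  \label{eq:U}
\end{equation}

\emph{Large weights and bounded \(N\).}
Fix \(k\), put \(g_0=\lceil1/\eps\rceil\leq H\), and draw the stream uniformly
from \(\{0,g_0\}^n\). For an output time \(i\geq s_k\), condition on all
entries except entry \(i-s_k\). The two remaining streams \(x,x'\) have true
answers that differ by \(g_0|a_k|\). Let \(E\) be the event that output \(i\) is
strictly closer to the answer for \(x\).

Since \(g_0\eps\leq2\) and \(e^2/\log^2 50<1/2\), inequality \eqref{eq:group}
gives \(\Pr_x(E)\leq e^2\Pr_{x'}(E)+1/2\). Hence
\(\Pr_x(E^c)+\Pr_{x'}(E)\geq e^{-2}/2\). In either of these cases the error is
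at least \(g_0|a_k|/2\). At least half of all times satisfy \(i\geq s_k\), so
\[
  \MeanSE(\M)\geq\frac{a_k^2}{32e^2\eps^2}.
\]
This proves \eqref{eq:all} if some \(|a_k|>N\), and also if \(N\) is below any
fixed constant. Set \(\gamma=1/12000\). By \eqref{eq:U}, we may assume from now
on that
\[
  \norm a_1\leq N^2,\qquad\gamma U\geq2,\qquad N\geq2/\eta_0.
\]

\emph{The prior.}
Choose a power of two \(m\geq n\) with \(m>N^2/\eta_0\), and take \(\M'\) from
Lemma~\ref{lem:cyclic}. Put
\[
  g=\Bigl\lfloor\frac{\gamma U}\eps\Bigr\rfloor\geq\frac{\gamma U}{2\eps},
  \qquad
  b=\Bigl\lceil\frac\Lambda{\gamma U}\Bigr\rceil\leq\Lambda,
  \qquad
  \rho_0=N^{-3}.
\]
The integer \(g(b-1)\) is at most \(\Lambda/\eps\), so it is at most \(H\).
Let \(X,Y,\zeta\) be as in Lemma~\ref{lem:budget}. By \eqref{eq:U},
\((\delta/\eps)e^{g\eps}\leq e^{-U/2}\leq1/\Lambda\), and therefore
\(\zeta\leq2\gamma U/\Lambda\). Also \(\log(1+b/\rho_0)\leq4\Lambda\). That
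lemma gives
\begin{equation}
  \E J_{\mu_Y}(\rho_0)\leq\gamma U+2+16\gamma U\leq18\gamma U.
  \label{eq:budget}
\end{equation}

\emph{The bands.}
Let \(\mathcal G\) be the set in Proposition~\ref{prop:scales}, so that
\(|\mathcal G|\geq\Lambda/9\). For \(j\in\mathcal G\), let \(P_j\) project onto
the Fourier modes with indices in \((2^{h-j-1},2^{h-j}]\). Its diagonal
entries equal \(\lambda_j=2^{-j-1}\). By \eqref{eq:profile-basic},
\(\lambda_j\geq\eta_0/(2N^2)\geq\rho_0\). Define
\[
  v_j(Y)=\frac{\tr(P_j\Cov(X\mid Y))}{\lambda_jm},
  \qquad
  \bar v_j=\E v_j(Y).
\]
The bands are mutually orthogonal, and the singular values in band \(j\) are
at least \(2^j\eta_0=\eta_0/(2\lambda_j)\). The conditional mean minimizes
squared error, so Lemma~\ref{lem:cyclic} gives
\begin{equation}
  16\MeanSE(\M)
  \geq\frac{g^2}m\E\tr\bigl(A^{\mathsf T}A\Cov(X\mid Y)\bigr)
  \geq\frac{g^2\eta_0^2}4\sum_{j\in\mathcal G}\frac{\bar v_j}{\lambda_j}.
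  \label{eq:risk}
\end{equation}

\emph{Few bands have small variance.}
Put \(w=\Lambda/U\geq1\) and \(\theta=1/(6w)\), and let
\(\mathcal B=\{j\in\mathcal G:\bar v_j\leq w\lambda_j\}\). The intervals
\([w\lambda_j,2w\lambda_j)\) are disjoint and lie in \([\rho_0,\infty)\). For
each value of \(Y\), integrate \eqref{eq:dissipation} over the interval of each
\(j\in\mathcal B\), using \(P_j\) there. The function \(J_{\mu_Y}\) is
nonnegative and nonincreasing. Taking expectations and applying Jensen's
inequality to \(v\mapsto1/(v+\rho)\), we find
\[
  \E J_{\mu_Y}(\rho_0)
  \geq\sum_{j\in\mathcal B}\int_{w\lambda_j}^{2w\lambda_j}
  \Bigl(\frac\theta{\bar v_j+\rho}-\frac{\theta^2}{\lambda_j}\Bigr)d\rho
  \geq|\mathcal B|\Bigl(\frac\theta3-w\theta^2\Bigr)
  =\frac{|\mathcal B|}{36w}.
\]
By \eqref{eq:budget}, \(|\mathcal B|\leq648\gamma\Lambda\leq\Lambda/18\). Thus
at least \(\Lambda/18\) terms of the last sum in \eqref{eq:risk} exceed \(w\),
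and
\[
  16\MeanSE(\M)
  \geq\frac{\eta_0^2}4\Bigl(\frac{\gamma U}{2\eps}\Bigr)^2
  \frac\Lambda U\cdot\frac\Lambda{18}
  =\frac{\eta_0^2\gamma^2}{288}\cdot\frac{\Lambda^2U}{\eps^2}.\qedhere
\]
\end{proof}

\begin{corollary}[Block windows on binary streams]
\label{cor:binary}
Under the hypotheses of Theorem~\ref{thm:all}, let \(\widetilde W\) have
horizon \(2Hn\) and weight \(a_k\) at each lag \(2Hs_k+r\), where
\(1\leq k\leq N\) and \(0\leq r<2H\). Every \((\eps,\delta)\)-DP mechanism for
\(\widetilde W\) on \(\{0,1\}^{2Hn}\) satisfies \eqref{eq:all} with \(c/2\) in
place of \(c\).
\end{corollary}

\begin{proof}
Encode \(x_j\in\{0,\dots,H\}\) as a block of length \(2H\) consisting of
\(x_j\) ones followed by zeros. This preserves adjacency. At each time
\(2Hi+r\) with \(H\leq r<2H\), the true answer on the encoded stream is
\((Wx)_i\). Averaging these \(H\) outputs gives a private mechanism for \(W\)
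with at most twice the original mean squared error.
\end{proof}

\section{Dyadic upper bounds}
\label{app:upper}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:cost},
\ref{thm:all} and~\ref{thm:nuclear}]
Let \(s_k=k-1\) and \(a_1\geq\dots\geq a_N>0\), and put \(a_{N+1}=0\). Then
\(W=\sum_{\ell=1}^N(a_\ell-a_{\ell+1})V_\ell\). Each row of \(V_\ell\) is the
indicator of an interval of length at most \(\ell\). Its partition into maximal
dyadic intervals has at most two pieces of each length \(2^j\leq\ell\).

Let the rows of \(R_j\) be the indicators of the dyadic intervals of length
\(2^j\) inside \(\{0,\dots,n-1\}\). Collecting coefficients gives
\[
  W=\sum_{2^j\leq N}L_jR_j,
  \qquad
  \norm{R_j}_{1\to1}\leq1,
  \qquad
  \norm{L_j}_{2\to\infty}\leq2\sum_{\ell\geq2^j}(a_\ell-a_{\ell+1})=2a_{2^j}.
\]
Row \(i\) uses only intervals that end by time \(i\), so the factorization can
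be run online.

\emph{Costs.}
Put \(\Gamma=\sum_{2^j\leq N}a_{2^j}^{2/3}\). Multiply \(R_j\) by
\(a_{2^j}^{2/3}\), divide \(L_j\) by the same number, and stack the levels.
The resulting factors satisfy \(\norm R_{1\to1}\leq\Gamma\) and
\(\norm L_{2\to\infty}^2\leq4\Gamma\). Hence \(\ctwo(W)\leq2\Gamma^{3/2}\).
Monotonicity on the blocks \(2^{j-1}<k\leq2^j\) gives
\(\Gamma\leq2\sum_ka_k^{2/3}/k\).

\emph{Nuclear powers.}
Before rescaling, level \(j\) has at most \(n2^{-j}\) rank-one terms. Their
right vectors have \(\ell_1\) norm \(2^j\), and the squared lengths of their
left vectors sum to at most \(4na_{2^j}^2\). By H\"older's inequality, their
total \(p\)-cost is at most
\[
  2^{jp}(n2^{-j})^{1-p/2}(4na_{2^j}^2)^{p/2}
  =2^pn\,2^{j(3p/2-1)}a_{2^j}^p.
\]
The same block comparison bounds the sum over \(j\) by a constant times
\(n\sum_kk^{3p/2-2}a_k^p\).

\emph{Errors for \(V_N\).}
Here \(\Gamma=1+\lfloor\log_2N\rfloor\). Laplace noise of scale
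\(\Gamma/\eps\) on \(Rx\) gives pure \(\eps\)-DP and
\(\MaxSE\leq8\Gamma^3/\eps^2\).

For \(\delta>0\), put \(\nu=\eps/\sqrt{8\log(\eps/\delta)}\leq\eps\). The
columns of \(R\) have Euclidean length at most \(\sqrt\Gamma\). Add Gaussian
noise of standard deviation \(\sqrt\Gamma/\nu\) to \(Rx\). For adjacent inputs,
the privacy loss has the law of \(\mathcal L=\nu_1\chi+\nu_1^2/2\), where
\(\chi\) is standard normal and \(0\leq\nu_1\leq\nu\). Since
\(\nu^2\leq\eps\),
\[
  \E(1-e^{\eps-\mathcal L})_+
  \leq\E(\mathcal L-\eps)_+
  \leq\E(\nu\chi-\eps/2)_+
  \leq\nu e^{-\eps^2/(8\nu^2)}\leq\delta.
\]
This mechanism is therefore \((\eps,\delta)\)-DP, with
\(\MaxSE\leq32\Gamma^2\log(\eps/\delta)/\eps^2\). The better of the two
mechanisms matches \eqref{eq:all}.
\end{proof}

\end{document}
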